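\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\D}{\mathfrak{D}}
\newcommand{\va}[1]{\boldsymbol{#1}}
\newcommand{\pfd}{\boxtimes}
\DeclareMathOperator{\dom}{dom}

\title{A short proof of duality for risk-averse\\ multistage stochastic programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Risk-averse dual SDDP rests on a theorem of da Costa and Lecl\`ere, which expresses the dual value functions through the primal ones and shows that there is no duality gap.
We prove this theorem by a single backward induction, with one exchange of minimum and supremum over a compact set per stage.
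The proof is self-contained, and covers all coherent risk measures, polyhedral or not.

\paragraph{Keywords.} Multistage stochastic programming, Coherent risk measures, Duality, Minimax, SDDP

\paragraph{AMS subject classification.} 90C15, 90C39, 49N15
\end{abstract}

\section{Introduction}

Planning under uncertainty, notably for power systems, leads to multistage programs whose scenario trees are far too large to enumerate.
When the noises are independent, Stochastic Dual Dynamic Programming (SDDP)~\cite{PP} avoids the tree and produces lower bounds on the optimal value.
Certifying these bounds requires upper bounds, which are harder to obtain once expectations give way to nested risk measures~\cite{Rus}.

Specifically, let the data $\va\omega_t=(\va A_t,\va B_t,\va T_t,\va c_t,\va d_t)$, $t\in[T]$, be independent and finitely supported.
Given nonempty boxes $X_t=[0,\bar x_t]$ and $Y_t=[0,\bar y_t]$, and an initial state $x_0\in X_0$, we study
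\begin{equation}\label{eq:problem}
\begin{aligned}
\min\quad & \rho_1\Big(\va c_1^\top\va y_1+\rho_2\big(\cdots+\rho_T(\va c_T^\top\va y_T)\big)\Big)\\
\text{s.t.}\quad & \va A_t\va x_t+\va B_t\va x_{t-1}+\va T_t\va y_t=\va d_t,
\quad \va x_t\in X_t,\quad \va y_t\in Y_t \qquad \forall t\in[T],
\end{aligned}
\end{equation}
where decisions are non-anticipative and $\rho_t$ is a coherent risk measure acting on $\va\omega_t$.
For the step from $t$ to $t+1$ we drop the time index from the data.
The realizations are $(A_j,B_j,T_j,c_j,d_j)_{j\in[J]}$, and
$\rho(\theta)=\max_{q\in\cQ}q^\top\theta$
for a nonempty compact convex set $\cQ$ of probability vectors.
If $\cQ$ is a polytope, $\rho$ is called \emph{polyhedral}.
We write $a^+$ for the componentwise positive part, and set $\min\emptyset=+\infty$ and $\sup\emptyset=-\infty$.

The value of~\eqref{eq:problem} is $V_0(x_0)$, where $V_T=0$ and, for all $x\in\RR^n$,
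\begin{equation}\label{eq:primal}
\begin{aligned}
V_t(x)=\inf\quad & \rho\Big(\big(c_j^\top y_j+V_{t+1}(x_j)\big)_{j\in[J]}\Big)\\
\text{s.t.}\quad & A_jx_j+B_jx+T_jy_j=d_j && \forall j\\
& x_j\in X_{t+1}\cap\dom V_{t+1},\quad y_j\in Y_{t+1} && \forall j.
\end{aligned}
\end{equation}
The dual recursion of da Costa and Lecl\`ere~\cite{CL} has a state $(\pi,\gamma)\in\RR^n\times\RR_+$.
It starts from $D_T(\pi,\gamma)=-\bar x_T^\top\pi^+$ and reads
\begin{equation}\label{eq:dual}
\begin{aligned}
D_t(\pi,\gamma)=\sup_{\substack{\gamma_j,\lambda_j,\pi_j\\ \zeta,\,\xi_j\ge0}}\quad
& -\bar x_t^\top\zeta+\sum_{j}\Big[-d_j^\top\lambda_j-\bar y_{t+1}^\top\xi_j+D_{t+1}(\pi_j,\gamma_j)\Big]\\
\text{s.t.}\quad & (\gamma_j)_{j}\in\gamma\cQ,\qquad \zeta+\textstyle\sum_jB_j^\top\lambda_j\ge\pi,\\
& \pi_j+A_j^\top\lambda_j=0,\qquad \gamma_jc_j+T_j^\top\lambda_j+\xi_j\ge0\qquad\forall j.
\end{aligned}
\end{equation}
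Their main result~\cite[Proposition~5]{CL} is that, for polyhedral risk measures,
\begin{align}
D_t(\pi,\gamma)&=-\inf_{\zeta\ge0,\ \zeta+\psi\ge\pi}\ \big[\bar x_t^\top\zeta+V_t^\pfd(\psi,\gamma)\big],\label{eq:link}\\
V_0(x_0)&=\sup_\pi\ \big[\pi^\top x_0+D_0(\pi,1)\big].\label{eq:value}
\end{align}
Here $V_t^\pfd$ is the \emph{coperspective} of $V_t$, recalled in Section~\ref{sec:cop}.
(We index $V_t$ and $D_t$ alike, by the date of their argument. The primal recursion of~\cite{CL} writes $V_{t+1}$ for our $V_t$.)

Deterministic upper bounds have been obtained from inner approximations of $V_t$~\cite{PMF} and, in the risk-neutral case, from a recursion on Fenchel conjugates~\cite{LCCLP,CD} or on the dual linear program~\cite{GSC}.
The proof in~\cite{CL} uses both kinds of dual recursion.
It derives~\eqref{eq:dual} from the dual of the linear program on the whole tree.
It then dualizes the one-step problem, and applies linear programming duality again to find a second recursion, for $V_t^\pfd$.
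The two recursions charge the state bounds at different dates, and a change of variables reconciles them.
Later work relates dual bounds to inner approximations~\cite{CL2} and builds policies from them~\cite{MCL}.

\paragraph{Contributions}
We i) solve~\eqref{eq:dual} directly, showing that $D_t(\pi,\gamma)$ is the minimum of $\gamma V_t(x)-\pi^\top x$ over feasible states;
ii) read~\eqref{eq:link} and~\eqref{eq:value} off this computation, without the tree, the second recursion or the change of variables;
and iii) remove the polyhedrality assumption, since compactness is all that the argument needs.
The proof occupies Sections~\ref{sec:dec} and~\ref{sec:cop} and invokes no duality theorem.
Section~\ref{sec:ex} draws the consequences for the algorithm.

\section{Time decomposition through a minimax identity}\label{sec:dec}

\subsection{Coherent risk measures and duality}

Our only tool is a special case of the classical minimax theorem~\cite{Sion}.
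We prove it with a quadratic penalty, a device familiar from McShane's proof of the multiplier rule~\cite{McS}.

\begin{lemma}\label{lem:minimax}
Let $Z\subset\RR^p$ be compact and convex, and let $f:\RR^p\to\RR^J$ and $g:\RR^p\to\RR^m$ be affine. Then
\[
\sup_{q\in\cQ,\ \lambda\in\RR^m}\ \min_{z\in Z}\ \big[q^\top f(z)+\lambda^\top g(z)\big]
=\min\big\{\rho(f(z)) : z\in Z,\ g(z)=0\big\}.
\]
\end{lemma}

\begin{proof}
The inequality $\le$ and the case $Z=\emptyset$ are clear.
Let $a$ be a real number strictly below the right-hand side.
The compact sets $\{z\in Z: g(z)=0,\ q^\top f(z)\le a\}$, $q\in\cQ$, have empty intersection, so the same holds for finitely many of them, given by $q^1,\dots,q^K$.
Put $h_k(z)=(q^k)^\top f(z)-a$.
Then the differentiable function $\|g\|^2+\|h^+\|^2$ has a minimum $\delta>0$ on $Z$, at some $z^*$.
With $\lambda=g(z^*)$ and $\phi=h(z^*)^+$, the fact that its derivative at $z^*$ in the direction $z-z^*$ is nonnegative reads
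\[
\lambda^\top g(z)+\phi^\top h(z)\ \ge\ \lambda^\top g(z^*)+\phi^\top h(z^*)=\delta\qquad\forall z\in Z.
\]
Since $h$ is bounded on $Z$, we can increase $\phi_1$ slightly and keep the left-hand side nonnegative.
Now $s=\sum_k\phi_k>0$, and $q=\sum_k\phi_kq^k/s\in\cQ$ satisfies $q^\top f+(\lambda/s)^\top g\ge a$ on $Z$.
\end{proof}

\subsection{Epigraphs of the primal value functions}

As the controls are bounded, there is an $M$ such that $|V_t|\le M$ on $\dom V_t$ for all $t$.
We work with the truncated epigraphs
\[
E_t=\{(x,v)\in X_t\times\RR : V_t(x)\le v\le M\},
\]
and first check that they are compact and convex.
This is clear for $E_T=X_T\times[0,M]$, so assume it for $E_{t+1}$.
Collect the decisions of one step in $u=(y_j,x_j,v_j)_{j\in[J]}$, which ranges over the compact convex set $U=(Y_{t+1}\times E_{t+1})^J$.
Denote the costs and residuals by
\[
\theta_j(u)=c_j^\top y_j+v_j,\qquad g_j(x,u)=A_jx_j+B_jx+T_jy_j-d_j.
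\]
Since $\rho$ is nondecreasing and continuous, \eqref{eq:primal} becomes
\begin{equation}\label{eq:V}
V_t(x)=\min\{\rho(\theta(u)) : u\in U,\ g(x,u)=0\}.
\end{equation}
Hence $E_t$ is the projection of the compact convex set
\[
\{(x,v,u)\in X_t\times\RR\times U : g(x,u)=0,\ \rho(\theta(u))\le v\le M\},
\]
and is itself compact and convex.

\subsection{Solving the dual recursion}

We claim that, for all $t$, all $\pi$ and all $\gamma\ge0$,
\begin{equation}\label{eq:key}
D_t(\pi,\gamma)=\min_{(x,v)\in E_t}\ \big[\gamma v-\pi^\top x\big].
\end{equation}
For $t=T$, both sides equal $-\bar x_T^\top\pi^+$.
Assume the claim for $t+1$.

The slack variables of~\eqref{eq:dual} only encode minima over boxes. Indeed, for $\bar w\ge0$,
\begin{equation}\label{eq:box}
\max\{-\bar w^\top\zeta : \zeta\ge0,\ \zeta+a\ge0\}=-\bar w^\top(-a)^+=\min_{0\le w\le\bar w}a^\top w.
\end{equation}
In~\eqref{eq:dual}, write $\gamma_j=\gamma q_j$ with $q\in\cQ$, and $\pi_j=-A_j^\top\lambda_j$.
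For fixed $(q,\lambda)$ and the best slacks, \eqref{eq:box} and the induction hypothesis give
\begin{align*}
-\bar x_t^\top\zeta&=\min_{x\in X_t}\ \big[\textstyle\sum_j\lambda_j^\top B_jx-\pi^\top x\big],\\
-\bar y_{t+1}^\top\xi_j&=\min_{y_j\in Y_{t+1}}\ \big[\gamma q_jc_j^\top y_j+\lambda_j^\top T_jy_j\big],\\
D_{t+1}(\pi_j,\gamma_j)&=\min_{(x_j,v_j)\in E_{t+1}}\ \big[\gamma q_jv_j+\lambda_j^\top A_jx_j\big].
\end{align*}
These minima are over separate variables.
Adding them to the terms $-d_j^\top\lambda_j$, we find
\begin{equation}\label{eq:saddle}
D_t(\pi,\gamma)=\sup_{q\in\cQ,\ \lambda}\ \min_{x\in X_t,\ u\in U}\ \big[\gamma q^\top\theta(u)+\lambda^\top g(x,u)-\pi^\top x\big].
\end{equation}
Lemma~\ref{lem:minimax}, with $Z=X_t\times U$ and $f_j(x,u)=\gamma\theta_j(u)-\pi^\top x$, turns this into
\[
D_t(\pi,\gamma)=\min\big\{\gamma\rho(\theta(u))-\pi^\top x : x\in X_t,\ u\in U,\ g(x,u)=0\big\}.
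\]
By~\eqref{eq:V}, this is~\eqref{eq:key}, and the induction is complete.

\section{Dual value functions and coperspectives}\label{sec:cop}

It remains to put~\eqref{eq:key} in the form~\eqref{eq:link}.
This needs no further exchange of minimum and supremum, because the right-hand side of~\eqref{eq:link} lies between those of~\eqref{eq:saddle} and~\eqref{eq:key}.

\subsection{Coperspectives and affine minorants}

The coperspective of $V_t$ is given, for $\gamma\ge0$, by
\[
V_t^\pfd(\psi,\gamma)=\sup_{x\in\dom V_t}\ \big[\psi^\top x-\gamma V_t(x)\big].
\]

\begin{remark}
This agrees with~\cite{CL}, where $V_t^\pfd$ is the lower semicontinuous perspective of the Fenchel conjugate $V_t^\star$.
For $\gamma>0$ the supremum is $\gamma V_t^\star(\psi/\gamma)$.
It is lower semicontinuous in $(\psi,\gamma)$, and its value at $\gamma=0$ is its limit as $\gamma\downarrow0$, because $|V_t|\le M$ on $\dom V_t$.
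The view of this function as a support function of the epigraph, which suggests~\eqref{eq:key}, is classical~\cite[Corollary~13.5.1]{Roc}.
\end{remark}

Fix $t$ and $(\pi,\gamma)$.
Call an affine function $\ell(x)=\psi^\top x+b$ a \emph{minorant} if $\ell\le\gamma V_t$ on $\dom V_t$, that is, if $b\le-V_t^\pfd(\psi,\gamma)$.
By~\eqref{eq:box}, the right-hand side $R$ of~\eqref{eq:link} is
\begin{equation}\label{eq:R}
R=\sup_\psi\Big[-V_t^\pfd(\psi,\gamma)+\min_{x\in X_t}(\psi-\pi)^\top x\Big]
=\sup_{\ell\text{ minorant}}\ \min_{x\in X_t}\ \big[\ell(x)-\pi^\top x\big].
\end{equation}

\subsection{The duality theorem}

Every minorant satisfies $\ell(x)\le\gamma v$ for $(x,v)\in E_t$.
So~\eqref{eq:R} and~\eqref{eq:key} give $R\le D_t(\pi,\gamma)$.

For the reverse inequality, the minorant $\ell=0$ suffices if $t=T$.
If $\dom V_t$ is empty, every affine function is a minorant and $R=+\infty$.
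Otherwise $U$ is nonempty, and we use the Lagrangian cuts
\[
\ell_{q,\lambda}(x)=\min_{u\in U}\ \big[\gamma q^\top\theta(u)+\lambda^\top g(x,u)\big].
\]
Each is affine, with slope $\sum_jB_j^\top\lambda_j$.
Each is a minorant, as one sees by taking $u$ optimal in~\eqref{eq:V}.
Restricting the supremum in~\eqref{eq:R} to these minorants gives exactly~\eqref{eq:saddle}, so $R\ge D_t(\pi,\gamma)$.
This proves~\eqref{eq:link}.

For~\eqref{eq:value}, use~\eqref{eq:key} and then Lemma~\ref{lem:minimax} with $J=1$ and $Z=E_0$:
\begin{align*}
\sup_\pi\ \big[\pi^\top x_0+D_0(\pi,1)\big]
&=\sup_\pi\ \min_{(x,v)\in E_0}\ \big[v+\pi^\top(x_0-x)\big]\\
&=\min\{v : (x_0,v)\in E_0\}=V_0(x_0).
\end{align*}

Finally, \eqref{eq:key} shows that $D_t$ is a minimum of linear forms, hence concave and positively homogeneous.
As $0\le x\le\bar x_t$ on $E_t$, it also gives
\begin{equation}\label{eq:lip}
D_t(\pi',\gamma)\le D_t(\pi,\gamma)+\bar x_t^\top(\pi-\pi')^+.
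\end{equation}
We have proved the following statement, which contains~\cite[Proposition~5]{CL}.

\begin{theorem}\label{thm:main}
Let $\rho_1,\dots,\rho_T$ be coherent risk measures, and define $V_t$ and $D_t$ by~\eqref{eq:primal} and~\eqref{eq:dual}.
For $0\le t\le T$, $\pi\in\RR^n$ and $\gamma\ge0$,
\[
D_t(\pi,\gamma)=\min_{x\in X_t\cap\dom V_t}\big[\gamma V_t(x)-\pi^\top x\big]
=-\inf_{\zeta\ge0,\ \zeta+\psi\ge\pi}\big[\bar x_t^\top\zeta+V_t^\pfd(\psi,\gamma)\big].
\]
Thus $D_t$ is concave and positively homogeneous, and $-D_t$ is a regularization of $V_t^\pfd$ that is one-sided Lipschitz in the sense of~\eqref{eq:lip}.
Moreover, Problem~\eqref{eq:problem} has value $\sup_\pi\,[\pi^\top x_0+D_0(\pi,1)]$.
\end{theorem}

\begin{remark}
We assumed neither relatively complete recourse nor feasibility, and the case $\gamma=0$ is included.
No constraint qualification appears because the theorem does not ask for the suprema to be attained.
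\end{remark}

\begin{remark}
The algorithm of~\cite{CL} uses no box at $t=0$: it drops $\zeta$ and imposes $\sum_jB_j^\top\lambda_j=\pi$.
Formula~\eqref{eq:value} then holds for any $x_0\in\RR^n$.
Indeed, substituting for $\pi$ and computing as for~\eqref{eq:saddle}, its right-hand side becomes
$\sup_{q,\lambda}\min_{u\in U}[q^\top\theta(u)+\lambda^\top g(x_0,u)]$.
This is $V_0(x_0)$ by Lemma~\ref{lem:minimax} and~\eqref{eq:V}.
\end{remark}

\section{Examples}\label{sec:ex}

We first apply Theorem~\ref{thm:main} to the upper bounds of dual SDDP.
A one-stage example then illustrates the effect of bounding the dual state.

\subsection{The dual risk-averse algorithm}

Assume now that the risk measures are polyhedral.
The algorithm of~\cite{CL} maintains approximations $\D_t\ge D_t$, each a minimum of finitely many linear forms (cuts), with $\D_T=D_T$.
Applied to~\eqref{eq:dual}, with a fixed $\varepsilon>0$, one iteration is as follows.
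\begin{enumerate}
\item Maximize $\pi^\top x_0+\D_0(\pi,1)$. The value is the current bound, and a maximizer gives the initial state $(\pi,1)$.
\item For $t=0,\dots,T-1$, solve the linear program~\eqref{eq:dual} at the current state, with $\D_{t+1}$ in place of $D_{t+1}$, and add to $\D_t$ the cut given by its optimal multipliers.
Draw $j$ with probability proportional to $\gamma_j+\varepsilon$.
Move to $(\pi_j/\gamma_j,1)$ if $\gamma_j>0$, and to $(\pi_j,0)$ otherwise.
\end{enumerate}

These programs are always feasible (take $\lambda=0$ and large slacks).
We assume that their values are finite for the initial approximations; they then remain finite, since the approximations decrease.
Under relatively complete recourse, $X_t\subset\dom V_t$, one can start from $\D_t=M\gamma-\bar x_t^\top\pi^+$ for $t<T$, because~\eqref{eq:key} then gives $D_t\le\D_t\le D_t+2M\gamma$.

The right-hand side of each stage program is linear in $(\pi,\gamma)$.
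By linear programming duality, its cut is a linear form that dominates the value of the program at every state, with equality at the current one.
So $\D_t\ge D_t$ is preserved, and by~\eqref{eq:value} the bounds form a nonincreasing sequence of upper bounds on $V_0(x_0)$.
Convergence follows from the finiteness argument of Philpott and Guan~\cite{PG}.

\begin{proposition}\label{prop:conv}
Suppose that cuts are stored without repetition, and that the solver is deterministic and returns basic multipliers.
Then, almost surely, the bound equals $V_0(x_0)$ after finitely many iterations.
\end{proposition}

\begin{proof}
If the cuts of $\D_{t+1}$ change finitely often, then only finitely many basic multipliers can occur at stage $t$, so the cuts of $\D_t$ change finitely often too.
Hence all sets of cuts are eventually constant.
From then on, the states visited depend only on the branches drawn.
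At every iteration, each sequence of branches has conditional probability bounded away from zero, so almost surely each one occurs infinitely often.

We show by backward induction that $\D_t=D_t$ at the states visited in this final regime.
This is clear for $t=T$.
At a visited state of stage $t<T$, the cut produced is already present, so $\D_t$ is at most the value of the stage program.
By induction and homogeneity, $\D_{t+1}=D_{t+1}$ at all the successors $(\pi_j,\gamma_j)$ in its solution.
That value is therefore achieved by a feasible point of~\eqref{eq:dual}, and is at most $D_t$.
In particular, the final bound has the form $\pi^\top x_0+D_0(\pi,1)$, which is at most $V_0(x_0)$ by~\eqref{eq:value}.
\end{proof}

\subsection{An example on bounding the dual state}

In~\cite{CL}, the constraints $|\pi_j|\le\gamma_jL_{t+1}$ are added to~\eqref{eq:dual} to keep the states bounded.
They preserve feasibility and homogeneity, so the proof of Proposition~\ref{prop:conv} also shows finite convergence to the value of this truncated recursion.
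For that value to be $V_0(x_0)$, however, $L_{t+1}$ may have to exceed the Lipschitz constants of the primal value functions.

Take $T=J=1$, $x_0=0$, all boxes equal to $[0,1]$, the cost $y$ and the constraint $x_1-y=-1$.
Then $V_1=0$ and $V_0=1$ are constant.
Recursion~\eqref{eq:dual} gives
\[
D_0(\pi,1)=-\pi^++\sup_\lambda\ \big[\lambda-(\lambda-1)^+-(-\lambda)^+\big]=1-\pi^+,
\]
as Theorem~\ref{thm:main} predicts.
Adding $|\pi_1|=|\lambda|\le L$ lowers the supremum, and with it the dual value, to $\min\{L,1\}$.
The constant must thus account for the multiplier of the state bound $x_1\ge0$ as well.
Theorem~\ref{thm:main} and Proposition~\ref{prop:conv} involve no such constant.

\begin{thebibliography}{99}

\bibitem{CD} J.-P. Chancelier and M. De Lara.
Fenchel-Moreau conjugation inequalities with three couplings and application to stochastic Bellman equation.
arXiv:1804.03034, 2018.

\bibitem{CL} B. F. P. da Costa and V. Lecl\`ere.
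Dual SDDP for risk-averse multistage stochastic programs.
\emph{Operations Research Letters}, 51(3):332--337, 2023. arXiv:2107.10930.

\bibitem{CL2} B. F. P. da Costa and V. Lecl\`ere.
Duality of upper bounds in stochastic dynamic programming.
Optimization Online, 2023.

\bibitem{GSC} V. Guigues, A. Shapiro, and Y. Cheng.
Duality and sensitivity analysis of multistage linear stochastic programs.
arXiv:1911.07080, 2019.

\bibitem{LCCLP} V. Lecl\`ere, P. Carpentier, J.-P. Chancelier, A. Lenoir, and F. Pacaud.
Exact converging bounds for stochastic dual dynamic programming via Fenchel duality.
\emph{SIAM Journal on Optimization}, 30(2):1223--1250, 2020.

\bibitem{McS} E. J. McShane.
The Lagrange multiplier rule.
\emph{American Mathematical Monthly}, 80(8):922--925, 1973.

\bibitem{MCL} L. Merabet, B. F. P. da Costa, and V. Lecl\`ere.
Policy with guaranteed risk-adjusted performance for multistage stochastic linear problems.
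\emph{Computational Management Science}, 21(2), article 43, 2024.

\bibitem{PP} M. V. F. Pereira and L. M. V. G. Pinto.
Multi-stage stochastic optimization applied to energy planning.
\emph{Mathematical Programming}, 52:359--375, 1991.

\bibitem{PMF} A. Philpott, V. de Matos, and E. Finardi.
On solving multistage stochastic programs with coherent risk measures.
\emph{Operations Research}, 61(4):957--970, 2013.

\bibitem{PG} A. B. Philpott and Z. Guan.
On the convergence of stochastic dual dynamic programming and related methods.
\emph{Operations Research Letters}, 36(4):450--455, 2008.

\bibitem{Roc} R. T. Rockafellar.
\emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{Rus} A. Ruszczy\'nski.
Risk-averse dynamic programming for Markov decision processes.
\emph{Mathematical Programming}, 125:235--261, 2010.

\bibitem{Sion} M. Sion.
On general minimax theorems.
\emph{Pacific Journal of Mathematics}, 8(1):171--176, 1958.

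\end{thebibliography}

\end{document}
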